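# No Worse Than the Expert or Any Safe Model: Optimal Coherence for Deferral Under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study treatment policies that are learned from confounded data and may defer to a human expert. Ghoummaid and Shalit [2024] proved a coherence theorem: their cost-minimizing action is no worse than either the expert or a bounds-based model. It applies to records whose outcome is already known, and assumes that both potential outcomes lie in intervals built for their means. We remove this assumption and prove coherence for a learned policy on new patients. Its true value is compared with that of the expert and, simultaneously, of every safe policy in a class of VC dimension $d$. With debiased scores the shortfall is $O((d\log(n/d)/n)^{1/3})$, which is optimal, including the logarithm. We determine the minimax rate of every nontrivial VC class: it is $(\log n/n)^{1/2}$ if a star number is finite, and $(\log n/n)^{1/3}$ otherwise. In the second case, every learner with the usual root-$n$ guarantee against the expert has a constant worst-case shortfall. Finally, the bounds-based model is safe for binary outcomes, and for general outcomes we find the exact price of competing with it.

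## 1 Introduction

Clinicians often act on information that never reaches the medical record. A model trained on that record faces hidden confounding, so it is useful to let it hand some decisions back to the clinician. One would like the resulting team to do at least as well as each of its members.

Ghoummaid and Shalit [2024] call this property *coherence* and prove it for their method, CARED (their Theorem 1). Their result has three restrictions.

- It assumes *validity*: each realized potential outcome lies between the bounds on its conditional mean. With exact bounds and a noisy binary outcome, this fails for every patient.
- The action is chosen using the patient's recorded treatment and outcome. Their generalization bound (their Theorem 2) concerns a surrogate loss, and does not transfer coherence to new patients.
- The comparison is with a single model.

Our main result, Theorem 2, removes all three restrictions for expected outcomes. Call a policy *safe* if it overrides the expert only where no allowed confounding makes this harmful on average. We learn one policy whose true value nearly matches that of every safe policy in a class, without knowing which policies are safe. The bound also covers unsafe policies, at a cost that depends on their harm. Theorem 3 gives the optimal rate for every VC class. Theorem 1 determines what remains of the original two-way comparison once validity is dropped.

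## 2 Related work

The closest work is Ghoummaid and Shalit [2024]. Kallus and Zhou [2021], and Gao and Yin [2023] with deferral, obtain root-$n$ improvement guarantees over a prespecified baseline. Hess et al. [2025] and Jin et al. [2025] use sharp bounds and debiased scores to learn policies with good *worst-case* value. The latter also consider self-selection as an option. Cui [2021] and D'Adamo [2021] study minimax regret against an oracle, which generally does not vanish under partial identification. These guarantees do not compare true values with all safe policies. Theorem 3(c) shows that such a comparison can be incompatible with root-$n$ safety.

Our algorithm is assembled from known online-learning tools: the Prod update [Cesa-Bianchi et al., 2007] and the stationary-distribution construction for internal regret with time selection [Blum and Mansour, 2007]. Related guarantees over families of groups appear in Tosh and Hsu [2022], Noarov et al. [2023] and Okoroafor [2026]. Star numbers are due to Hanneke and Yang [2015]; see Hanneke [2024] for centered versions. Our contributions are the passage from these tools to unidentified true values, the matching lower bounds, and the classification of rates.

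## 3 Setup

We observe $n$ independent copies of $Z=(X,A,Y)\sim P$. Here $A\in\{0,1\}$ is the expert's action and $Y=Y(A)$, with higher outcomes better. The expert also sees a hidden variable $U$, and $(Y(0),Y(1))$ is independent of $A$ given $(X,U)$. Write $e_a(x)=P(A=a\mid X=x)$.

**Assumption 1** (Marginal sensitivity model). The odds of $A=1$ given $(X,U)$ are within a factor $\Lambda\ge1$ of the odds given $X$. Also, $Y\in[0,1]$ and $e_0,e_1\ge\nu>0$.

A **world** is a law of $(X,U,A,Y(0),Y(1))$ that satisfies these conditions and induces $P$. Put
$$W=1-\frac1\Lambda,\qquad \theta=\frac{\Lambda-1}{\Lambda+1},\qquad K=\frac{1+\Lambda}{\nu}.$$

Let $Y^-(x,a)$ and $Y^+(x,a)$ be the sharp bounds on the conditional average potential outcome (CAPO) $\mathbb E[Y(a)\mid X=x]$. The vector of all four bounds is $Q(x)$, and $\hat Q$ is an estimate from separate data. The **gain** of treatment $a$ over the expert, and its sharp bounds, are
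$$g_a(x)=\mathbb E[Y(a)-Y\mid x],\quad \ell_a(x)=Y^-(x,a)-\mathbb E[Y\mid x],\quad u_a(x)=Y^+(x,a)-\mathbb E[Y\mid x].$$
Deferral, written $\perp$, yields the expert's outcome, so $g_\perp=\ell_\perp=u_\perp=0$.

A policy $p$ chooses $j\in\{0,1,\perp\}$ with probability $p_j(x)$. Its value and its worst-case value are
$$V(p)=\mathbb EY+\mathbb E\sum_jp_jg_j,\qquad V^-(p)=\mathbb EY+\mathbb E\sum_jp_j\ell_j .$$
For deterministic $\pi$ we write $g_\pi(x)=g_{\pi(x)}(x)$, and likewise $\ell_\pi$. The policy $\pi_{\rm exp}$ always defers.

## 4 CAPO-Based Policies

**Bounds policy.** The model baseline of Ghoummaid and Shalit, $\pi^{\hat Q}_{\rm bounds}$, chooses $a$ if $\hat Y^-(x,a)>\hat Y^+(x,1-a)$. It defers if neither treatment qualifies.

**Maximin policy.** The policy $\pi^*$ chooses a treatment $a$ with $\ell_a(x)\ge0$ if there is one, and defers otherwise.

**Definition 1.** The *harm* of a deterministic policy is $H(\pi)=\mathbb E(\ell_\pi)_-$, where $v_-=\max(-v,0)$. The policy is *safe* if $H(\pi)=0$.

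Both $\pi_{\rm exp}$ and $\pi^*$ are safe.

## 5 Method

We state the objective in 5.1, the costs in 5.2, and their estimation in 5.3.

### 5.1 Joint machine-expert objective function

Let $\Pi$ be a class of deterministic policies containing $\pi_{\rm exp}$. We seek a policy, possibly outside $\Pi$, with small **shortfall**
$$S(p)=\sup_{\pi\in\Pi\text{ safe}}\ \sup_{\text{worlds}}\ \big(V(\pi)-V(p)\big)_+ .$$

A good worst-case value does not ensure this. If $\ell_1$ is barely positive and $u_1$ is large, deferring loses almost nothing in $V^-$ but may lose much in $V$. Treating when $\ell_1$ is barely negative, by contrast, loses little to the expert in any world. Near a tie, the learner should therefore act.

### 5.2 Action Costs

Let $\Gamma_a(Z)$ be a score whose conditional mean $\gamma_a(x)=\mathbb E[\Gamma_a\mid X=x]$ approximates $\ell_a(x)$. We use the costs
$$C_0=-\Gamma_0,\qquad C_1=-\Gamma_1,\qquad C_\perp=h .$$
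The small fee $h>0$ breaks near-ties toward acting. It is used only in training and does not enter $V$.

### 5.3 CAPO Estimation

The plug-in score $\Gamma_a=\hat Y^-(X,a)-Y$ needs only the estimates used by CARED. Its bias is their estimation error.

A debiased score follows Dorn et al. [2025] and Oprescu et al. [2023]. Let $\rho_a^-(x)$ be the sharp lower bound on $\mathbb E[Y(a)\mid x,A=1-a]$, and let $q_a(x)$ be the $1/(\Lambda+1)$ quantile of $Y$ given $(x,a)$. With $\phi(y,q)=q+(y-q)_+/\Lambda-\Lambda(q-y)_+$, set
$$\Gamma_a=\mathbb 1\{A\ne a\}(\hat\rho_a-Y)+\mathbb 1\{A=a\}\frac{1-\hat e_a}{\hat e_a}\big(\phi(Y,\hat q_a)-\hat\rho_a\big).\tag{1}$$
If outcome densities are bounded and the three estimates have $L_4$ errors $O(n^{-1/4})$, its bias is $O(n^{-1/2})$ (Appendix A.3).

**Algorithm 1**

1. Let $n_0=\lfloor n/2\rfloor$. Form $\Pi'\subseteq\Pi$ by keeping one policy for each labeling of $X_1,\dots,X_{n_0}$.
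2. Set $\eta=h/(16B^2)$, where $B\ge1$ bounds the scores. Give weight $\omega(\pi,j,k)=1$ to each $\pi\in\Pi'$ and each ordered pair of distinct actions $j,k$.
3. For $t=n_0+1,\dots,n$:
   - Let $p_t(x)$ be the stationary distribution of the three-state chain with jump rates $\Omega_{jk}(x)=\sum_{\pi\in\Pi':\,\pi(x)=k}\omega(\pi,j,k)$.
   - Multiply each weight by $1+\eta\psi_t(\pi,j,k)$, where
   $$\psi_t(\pi,j,k)=\mathbb 1\{\pi(X_t)=k\}\,p_{t,j}(X_t)\,\big(C_j(Z_t)-C_k(Z_t)\big).$$
4. Output the average $\hat\pi$ of the policies $p_t$.

The stationary distribution is unique, because some state is reachable from both others.

## 6 Theoretical Guarantees

Section 6.1 treats coherence when $P$ is known, 6.2 proves it for the learned policy, and 6.3 gives the optimal rates. The letter $c$ denotes positive universal constants that may change between occurrences. Proofs are in Appendix B.

### 6.1 Coherence Without Validity

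**Theorem 1.** *Under Assumption 1:*

*(a) In every world, $g_{\pi^*}\ge g_\pi$ almost surely for each safe $\pi$.*

*(b) If $Y$ is binary, then $H(\pi^{\hat Q}_{\rm bounds})\le2\,\mathbb E\|\hat Q(X)-Q(X)\|_\infty$. For general $Y$, almost sure validity of $\hat Q$ implies $H(\pi^{\hat Q}_{\rm bounds})=0$.*

*(c) For general $Y$ and $\Lambda>1$, some policy $p$ satisfies, in every world,*
$$V(p)\ge\max\{V(\pi_{\rm exp}),V(\pi^Q_{\rm bounds})\}-\kappa(\Lambda),\qquad \kappa(\Lambda)=\max_{0\le v\le\theta}v\Big(1-\frac v\theta\Big)\Big(1-\frac vW\Big)\le\frac4{27}.$$
*No smaller constant works for all $P$, even when $\nu=1/3$.*

For binary outcomes, then, $\pi^*$ is no worse than the expert or the exact bounds policy, without validity. For general outcomes, some restriction such as safety is needed for the loss to vanish.

### 6.2 Generalization Bound

**Assumption 2** (Policy class). $\pi_{\rm exp}\in\Pi$. For each $a\in\{0,1\}$, the sets $\{\pi=a\}$, $\pi\in\Pi$, have VC dimension at most $d$, where $1\le d\le n/2$. The usual measurability conditions hold.

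**Assumption 3** (Scores). The score functions are fixed independently of the sample, $|\Gamma_a|\le B$ with $B\ge1$, and $\mathbb E\max_a(\gamma_a-\ell_a)^2\le\beta^2$.

We assume no margin condition, and $\Pi$ need not contain $\pi^*$.

**Theorem 2** (Coherence generalizes). *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put*
$$\varepsilon^2=\beta^2+B^2\,\frac{d\log(en/d)+\log(1/\delta)}n .$$
*Run Algorithm 1 with $h\in[\varepsilon,1]$. With probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$ and all worlds,*
$$V(\hat\pi)\ \ge\ V(\pi)-\frac{c\Lambda}{\nu^2}\Big(h+\frac{WH(\pi)}h+\frac{W\varepsilon^2}{h^2}\Big),\tag{2}$$
$$V^-(\hat\pi)\ \ge\ V^-(\pi)-ch .\tag{3}$$

At $h=\varepsilon$, inequality (3) is the familiar guarantee on worst-case value, up to a logarithm. At
$$h=\varepsilon+(W\varepsilon^2)^{1/3}+\sqrt{WH_0},$$
inequality (2) puts $\hat\pi$ within $O(h)$ of every $\pi\in\Pi$ with $H(\pi)\le H_0$. (If this $h$ exceeds 1, every policy meets the bound.) Without confounding, $W=0$ and the cube-root term disappears.

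We can also include the fitted baseline of the original theorem, which need not belong to $\Pi$.

**Corollary 1.** *Let $b=\pi^{\hat Q}_{\rm bounds}$ and suppose $h=\varepsilon+(W\varepsilon^2)^{1/3}\le1$. Run Algorithm 1 with scores $\Gamma_a\mathbb 1\{b(X)=\perp\}$. Let $\tilde\pi$ follow $b$ where $b$ acts, and the algorithm's output elsewhere. With probability at least $1-\delta$, in every world,*
$$V(\tilde\pi)\ge\max\Big\{V(\pi_{\rm exp}),\ V(b),\ \sup_{\pi\in\Pi\text{ safe}}V(\pi)\Big\}-\frac{c\Lambda}{\nu^2}\big(h+H(b)\big).$$

By Theorem 1(b), $H(b)$ is zero under validity. For binary outcomes it is bounded by the estimation error of $\hat Q$, up to a factor of two.

### 6.3 Optimal Rates

**Definition 2.** The *star number* $s(\Pi)$ is the supremum of $N$ for which there are points $x_1,\dots,x_N$ and policies $\pi_1,\dots,\pi_N\in\Pi$ with $\pi_i(x_j)\ne\perp$ exactly when $i=j$.

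An *$(m,N)$-star* consists of $N$ points and a treatment $a$ with the following property. For each subset $I$ of $m$ points, some $\pi_I\in\Pi$ chooses $a$ on $I$ and defers on the other $N-m$ points.

Fix $\Lambda>1$, $\nu\le1/2$ and $B\ge1$. Define the minimax shortfall
$$\mathcal R_n(\Pi)=\inf_{\text{learners}}\ \sup_{(P,\Gamma)}\ \mathbb E\,S(\hat\pi).$$
The supremum is over pairs satisfying Assumptions 1 and 3 with $\beta=n^{-1/2}$. A learner sees the sample and the score functions, and may output any randomized policy. If $s(\Pi)=0$, then $\Pi=\{\pi_{\rm exp}\}$ and there is nothing to learn.

**Theorem 3.** *Let $\Pi$ satisfy Assumption 2.*

*(a) As $n\to\infty$ with $\Pi$ fixed,*
$$\mathcal R_n(\Pi)\asymp\begin{cases}(\log n/n)^{1/2}&\text{if }1\le s(\Pi)<\infty,\\ (\log n/n)^{1/3}&\text{if }s(\Pi)=\infty.\end{cases}$$

*(b) If $\Pi$ has an $(m,N)$-star for every $N\ge m$, and $W^2n/m$ exceeds a universal constant, then*
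$$\mathcal R_n(\Pi)\ge c\Big(\frac{Wm\log(W^2n/m)}n\Big)^{1/3}.$$

*(c) Let $s(\Pi)=\infty$. Suppose that, for a constant $D>0$, a learner achieves $V(\hat\pi)\ge V(\pi_{\rm exp})-D/\sqrt n$ with probability at least $3/4$, for each pair $(P,\Gamma)$ and each world. Then for all large $n$, some pair gives $S(\hat\pi)\ge c_DW$ with probability at least $1/2$. Here $c_D>0$ depends only on $D$.*

*(d) Let $s(\Pi)=\infty$ and $0<H_0\le W/64$. For some $P$, every policy loses at least $\sqrt{WH_0}/32$, in some world, to some $\pi\in\Pi$ with $H(\pi)\le H_0$.*

All the lower bounds hold with binary outcomes, known propensity $1/2$ and unbiased scores.

## 7 Examples

**Logistic policies.** The experiments of Ghoummaid and Shalit choose the action with the largest of three affine scores. For $x\in\mathbb R^D$, with ties broken in a fixed order, each set $\{\pi=a\}$ is an intersection of two half-spaces. Hence $d=O(D)$.

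For $D\ge2$, take $m=\lfloor D/2\rfloor$ and $x_i=(i,i^2,\dots,i^D)$. Given $I$ of size $m$, give deferral the score $0$, treatment 0 the score $-1$, and treatment 1 the score $\frac12-\prod_{j\in I}(i-j)^2$. The last is affine in $x_i$ and positive exactly on $I$, so there is an $(m,N)$-star for every $N\ge m$. Theorems 2 and 3(b) give
$$\mathcal R_n\asymp\Big(\frac{D\log(n/D)}n\Big)^{1/3}$$
for large $n/D$, with constants depending only on $\Lambda,\nu,B$.

**One covariate.** For $D=1$ the deferral region is an interval, so $s=2$ and the rate is $(\log n/n)^{1/2}$. Trees of depth two can act on an interval and defer outside it. They have $s=\infty$ and the cube-root rate.

## 8 Discussion

A deployable policy can be coherent with the expert and with a whole class of safe models, without validity. For classes with infinite star number, this requires accepting slightly more than root-$n$ risk relative to the expert. The fee $h$ controls that trade-off.

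**Limitations and future work.** Our guarantees concern expected outcomes, whereas the original theorem compares realized outcomes in hindsight. We assume overlap and an expert whose behavior is unchanged by deployment. Algorithm 1 may store $n^{O(d)}$ weights, and tuning $h$ requires a bound on $\beta$. We do not claim that the dependence on $\beta$ or $\nu$, or the leading factor $\Lambda$, is optimal. We report no experiments.

## References

A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Y. Cui. Individualized decision-making under partial identification: Three perspectives, two optimality results, and one paradox. arXiv:2110.10961, 2021.

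R. D'Adamo. Orthogonal policy learning under ambiguity. arXiv:2111.10904, 2021.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

J. Dorn, K. Guo, and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA*, 2025.

R. Gao and M. Yin. Confounding-robust policy improvement with human-AI teams. arXiv:2310.08824, 2023.

M. Ghoummaid and U. Shalit. When to act and when to ask: Policy learning with deferral under hidden confounding. *NeurIPS*, 2024.

S. Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. *COLT*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

K. Hess, D. Frauen, V. Melnychuk, and S. Feuerriegel. Efficient and sharp off-policy learning under unobserved confounding. arXiv:2502.13022, 2025.

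Z. Jin, G. Xu, X. Zheng, and Y. Zhou. Policy learning under unobserved confounding: A robust and efficient approach. arXiv:2507.20550, 2025.

P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

N. Kallus and A. Zhou. Minimax-optimal policy learning under unobserved confounding. *Management Science*, 2021.

C. Manski. Minimax-regret treatment choice with missing outcome data. *Journal of Econometrics*, 2007.

G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

M. Oprescu, J. Dorn, M. Ghoummaid, A. Jesson, N. Kallus, and U. Shalit. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. *ICML*, 2023.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

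C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

## A Action Costs

### A.1 The identified set

Fix $x$ and suppress it. Let $F_a$ be the law of $Y$ given $A=a$, with mean $\mu_a$. Call $r$ *admissible* if $1/\Lambda\le r\le\Lambda$ and $\int r\,dF_a=1$. Let $\rho_a^-$ and $\rho_a^+$ be the minimum and maximum of $\int yr\,dF_a$ over admissible $r$. They are attained by step functions that switch at a quantile.

The next lemma is known [Dorn and Guo, 2023]. We give a short proof using the randomized-response decomposition of Kairouz et al. [2015].

**Lemma 1.** *We have $\ell_a=e_{1-a}(\rho^-_a-\mu_{1-a})$ and $u_a=e_{1-a}(\rho^+_a-\mu_{1-a})$. Every measurable choice of $g_a(x)\in\{\ell_a(x),u_a(x)\}$, for $a=0,1$, occurs in some world.*

*Proof.* By consistency, $g_a=e_{1-a}(\mathbb E[Y(a)\mid A=1-a]-\mu_{1-a})$. By Bayes' rule, the two laws of $U$ given $A$ have likelihood ratio in $[1/\Lambda,\Lambda]$. By conditional independence, so do the two laws of $Y(a)$ given $A$. Thus $Y(a)$ given $A=1-a$ has law $r_aF_a$ for an admissible $r_a$.

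Conversely, take admissible $r_0,r_1$ and $\Lambda>1$; the case $\Lambda=1$ is trivial. Let $U=A$ with probability $\Lambda/(\Lambda+1)$, and $U=1-A$ otherwise. Given $U$, draw the potential outcomes independently of each other and of $A$. Give $Y(a)$ the $F_a$-density $(\Lambda-r_a)/(\Lambda-1)$ if $U=a$, and $(\Lambda r_a-1)/(\Lambda-1)$ otherwise. The odds ratios are $\Lambda^{\pm1}$. Averaging over $U$ shows that $Y(a)$ has law $F_a$ given $A=a$, and $r_aF_a$ given $A=1-a$. ∎

For binary outcomes, the constraints on $r(0)$ and $r(1)$ give
$$\rho^-(\mu)=\max\{\mu/\Lambda,\ 1-\Lambda(1-\mu)\},\qquad \rho^+(\mu)=\min\{\Lambda\mu,\ 1-(1-\mu)/\Lambda\}.\tag{4}$$
These two increasing maps are inverse to each other.

### A.2 Comparing the two treatments

Write $w_a=u_a-\ell_a$, $\alpha_a=\mu_a-\rho_a^-\ge0$ and $\Delta=\mu_a-\mu_{1-a}$. Lemma 1 gives
$$\ell_a=e_{1-a}(\Delta-\alpha_a),\qquad \ell_{1-a}\le-e_a\Delta\le u_{1-a}.\tag{5}$$

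**Lemma 2.**

*(i) $\alpha_a\le\theta$, and $w_a\le\rho_a^+-\rho_a^-\le\min\{W,(1+\Lambda)\alpha_a\}$.*

*(ii) $w_a\le K\big(\ell_a-\ell_{1-a}+(\ell_a)_-/\nu\big)$.*

*(iii) If $\ell_a\ge0$, then $g_a-g_{1-a}\le-(K+1)\ell_{1-a}$ in every world.*

*Proof.* (i) Let $r,r'$ be admissible. Since $(r-1)_+\le(\Lambda r-1)/(\Lambda+1)$,
$$\int y(1-r)\,dF_a\le\int(1-r)_+\,dF_a=\int(r-1)_+\,dF_a\le\theta .$$
Next, $\int y(r-r')\,dF_a\le\int(r-1/\Lambda)\,dF_a=W$. Finally, $1-(r-1)/\Lambda$ is admissible. Taking $r$ to be the maximizer gives $\rho_a^+-\mu_a\le\Lambda\alpha_a$.

(ii) By (5),
$$\ell_a-\ell_{1-a}\ge\Delta-e_{1-a}\alpha_a=e_a\alpha_a+\ell_a/e_{1-a}\ge\nu\alpha_a-(\ell_a)_-/\nu .$$
Now apply (i).

(iii) Here $0\le\alpha_a\le\Delta$, so $u_a\le\Delta+\Lambda\alpha_a\le(1+\Lambda)\Delta\le-K\ell_{1-a}$. Also $g_{1-a}\ge\ell_{1-a}$. ∎

### A.3 Bias of the debiased score

Clip $\hat e_a$ to $[\nu,1-\nu]$ and $\hat q_a,\hat\rho_a$ to $[0,1]$. Then (1) is bounded by $\Lambda/\nu$. With $\Phi(q)=\int\phi(y,q)\,dF_a$, direct calculation gives
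$$\gamma_a-\ell_a=\frac{e_a-\hat e_a}{\hat e_a}(\rho_a^--\hat\rho_a)+\frac{e_a(1-\hat e_a)}{\hat e_a}\big(\Phi(\hat q_a)-\rho_a^-\big).$$

Suppose $F_a$ has density at most $\bar f$. Every admissible $r$ satisfies $\phi(y,q)\le q+r(y)(y-q)$. At $q=q_a$, equality holds for the admissible $r$ equal to $\Lambda$ below $q_a$ and $1/\Lambda$ above. So $\Phi$ has maximum $\rho_a^-$ at $q_a$. Its derivative $1-(1-F_a(q))/\Lambda-\Lambda F_a(q)$ is $\Lambda\bar f$-Lipschitz. Hence
$$\|\gamma_a-\ell_a\|_2\le\nu^{-1}\big(\|\hat e_a-e_a\|_4\|\hat\rho_a-\rho^-_a\|_4+\Lambda\bar f\|\hat q_a-q_a\|_4^2\big).$$

## B Proof of Main Theorems

### B.1 Coherence Without Validity

*Proof of Theorem 1.* (a) Consider $x$ with $\ell_\pi(x)\ge0$. If $\pi$ defers, use $g_{\pi^*}\ge0$. If $\pi$ chooses $a$, then $\pi^*$ also acts. Either it chooses $a$, or $\ell_{1-a}\ge0$ and Lemma 2(iii) gives $g_a\le g_{1-a}$.

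(b) Suppose the bounds policy chooses $a$ at $x$. For binary outcomes, $\ell_a<0$ means $\rho^-(\mu_a)<\mu_{1-a}$. By (4) this is equivalent to $\mu_a<\rho^+(\mu_{1-a})$, that is, $u_{1-a}>0$. In that case
$$\ell_a>\ell_a-u_{1-a}=Y^-(x,a)-Y^+(x,1-a)>-2\|\hat Q(x)-Q(x)\|_\infty .$$
Integrating proves the first claim.

Under validity, each $F_a$ is supported in its estimated interval. Then $\rho_a^-\ge\hat Y^-(x,a)>\hat Y^+(x,1-a)\ge\mu_{1-a}$, so $\ell_a>0$.

(c) Follow $\pi^Q_{\rm bounds}$, except where it chooses a treatment $a$ with $\ell_a<0$. There put $v=\alpha_a-\Delta>0$. By (5),
$$0<\ell_a-u_{1-a}\le\Delta-e_{1-a}\alpha_a .$$
Thus $v<\alpha_a\le\theta\le W$ and $e_{1-a}<1-v/\theta$. Lemma 2(i) gives
$$-e_{1-a}v\le g_a\le e_{1-a}(W-v).$$
Randomize as in Manski [2007]: choose $a$ with probability $1-v/W$, and defer otherwise. The conditional loss to each baseline is at most $e_{1-a}v(1-v/W)\le\kappa(\Lambda)$. Also $\kappa(\Lambda)\le\max_{[0,1]}v(1-v)^2=4/27$.

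For sharpness, let $v$ attain $\kappa(\Lambda)$. Differentiating shows that $\theta/3<v<\theta/2$. Take a single covariate value and $e_0$ just below $1-v/\theta$. Let $F_1$ be Bernoulli with mean $\Lambda/(\Lambda+1)$, and let $F_0$ be a point mass at $1/(\Lambda+1)+v$.

Then $\ell_1=-e_0v$, $u_1=e_0(W-v)$ and $g_0=-e_1(\theta-v)<0$. The bounds policy treats, since $\ell_1-u_0=\theta-v-e_0\theta>0$. Any policy $p$ loses at least $p_1e_0v$ to the expert in one world, and at least $(1-p_1)e_0(W-v)$ to the bounds policy in another. The larger of these is at least $e_0v(1-v/W)$. Let $e_0\uparrow1-v/\theta$. ∎

### B.2 Generalization Bound

Put $\gamma_\perp=-h$, so that $\mathbb E[C_j-C_k\mid X]=\gamma_k-\gamma_j$. Expectations involving $\hat\pi$ are over a new $X$.

**Lemma 3.** *With probability at least $1-\delta$, for all $\pi\in\Pi$ and $j\ne k$,*
$$\mathbb E\big[\mathbb 1\{\pi=k\}\,\hat\pi_j\,(\gamma_k-\gamma_j-h/2)\big]\le c\,\varepsilon^2/h.\tag{6}$$

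*Proof.* Let $L=d\log(en/d)+\log(1/\delta)$, and condition on the first $n_0$ observations. By Sauer's lemma, the number of weights is $M\le6(en/d)^{2d}$. The weights stay positive, because $|\eta\psi_t|\le1/8$.

Stationarity gives, at each round,
$$\sum_{\pi,j,k}\omega\,\psi_t=\sum_{j\ne k}p_{t,j}\,\Omega_{jk}\,(C_j-C_k)=0 .$$
The total weight therefore stays equal to $M$. So each triple satisfies $\sum_t\log(1+\eta\psi_t)\le\log M$.

Let $\mathbb E_{t-1}$ denote expectation given the past. For each triple, the product
$$\prod_t\frac{(1+\eta\psi_t)^{-1}}{\mathbb E_{t-1}(1+\eta\psi_t)^{-1}}$$
has mean one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every triple satisfies
$$-\sum_t\log\mathbb E_{t-1}(1+\eta\psi_t)^{-1}\le\log(2M^2/\delta).$$
Now $-\log y\ge1-y$, and $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Therefore
$$\sum_t\mathbb E_{t-1}[\psi_t-2\eta\psi_t^2]\le\eta^{-1}\log(2M^2/\delta).$$
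The choice of $\eta$ gives $2\eta\psi_t^2\le(h/2)\mathbb 1\{\pi(X_t)=k\}p_{t,j}(X_t)$. The function $p_t$ depends only on the past. Dividing by $n-n_0$ thus bounds the left side of (6) by $cB^2L/(nh)$ for every $\pi\in\Pi'$.

To pass to $\Pi$, we use the net theorem [Blumer et al., 1989]. Suppose a family of sets has at most $J$ traces on any $2n_0$ points, and $n_0\ge8/\xi$. Then, except with probability $2J\,2^{-\xi n_0/2}$, every member of probability greater than $\xi$ contains one of $n_0$ independent sample points.

For the sets $\{\pi\ne\pi'\}$ we may take $J=(en/d)^{4d}$. So, with probability at least $1-\delta/2$, each $\pi\in\Pi$ differs from its representative on probability at most $\xi=cL/n$. This changes the left side of (6) by at most $3B\xi\le c\varepsilon^2/h$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 3. Let $\zeta=\max_a|\gamma_a-\ell_a|$, so $\mathbb E\zeta^2\le\beta^2$.

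**Worst-case value.** We have $\ell_k-\ell_j\le\gamma_k-\gamma_j+h+2\zeta$ and $\beta\le\varepsilon\le h$. So (6) gives
$$\mathbb E[\mathbb 1\{\pi=k\}\hat\pi_j(\ell_k-\ell_j)]\le ch.\tag{7}$$
Summing over the six pairs proves (3).

In any world, $g_k-g_j\le\ell_k-\ell_j+w_k$, where $w_\perp=0$. Hence
$$V(\pi)-V(\hat\pi)\le ch+\underbrace{\sum_a\mathbb E[\mathbb 1\{\pi=a\}\hat\pi_\perp w_a]}_{T_1}+\underbrace{\sum_a\mathbb E[\mathbb 1\{\pi=a\}\hat\pi_{1-a}w_a]}_{T_2}.$$
By Lemma 2(i), $T_1+T_2\le W$. This proves (2) if $W\le h$, so assume $W>h$.

**Deferring where $\pi$ acts.** For $k=a$ and $j=\perp$, the last factor in (6) is $\gamma_a+h/2$. Since $\zeta\le h/4+\zeta^2/h$,
$$\gamma_a+h/2\ge h/4-(\ell_a)_--\zeta^2/h .$$
Summing (6) over $a$ gives
$$\frac h4\sum_a\mathbb E[\mathbb 1\{\pi=a\}\hat\pi_\perp]\le\frac{c\varepsilon^2}h+H(\pi)+\frac{\beta^2}h .$$
Thus $T_1\le cW\big(H(\pi)/h+\varepsilon^2/h^2\big)$.

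**Choosing the other treatment.** Lemma 2(ii) and (7) give $T_2\le K(ch+H(\pi)/\nu)$. Since $W>h$, we have $H(\pi)\le WH(\pi)/h$.

Adding the bounds and using $K\le2\Lambda/\nu$ proves (2). ∎

*Proof of Corollary 1.* Multiply both potential outcomes by $\mathbb 1\{b(X)=\perp\}$. This multiplies $g,\ell,u$ by the same indicator. The assumptions hold for the new law and scores, and safe policies remain safe. By Theorem 2, for every safe $\pi\in\Pi$ and every world,
$$\mathbb E\Big[\mathbb 1\{b=\perp\}\Big(g_\pi-\sum_j\hat\pi_jg_j\Big)\Big]\le c\Lambda h/\nu^2 .$$
For $\pi=\pi_{\rm exp}$, the left side equals $V(b)-V(\tilde\pi)$. This gives the comparison with $b$.

On $\{b=a\}$, a safe $\pi$ satisfies $g_\pi-g_a\le(K+1)(\ell_a)_-$. This is immediate if $\pi$ defers or chooses $a$, and follows from Lemma 2(iii) otherwise. That region therefore adds at most $(K+1)H(b)$. ∎

### B.3 Optimal Rates: Upper Bounds

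For $s(\Pi)=\infty$, apply Theorem 2 with $\delta=1/n$ and $h=\varepsilon+(W\varepsilon^2)^{1/3}$, and use $S\le1$.

Now let $s=s(\Pi)<\infty$. Let $\mathcal E$ be the family of intersections of at most $s+1$ sets $\{\pi=k\}$, with $\pi\in\Pi$ and $k\in\{0,1,\perp\}$. Put $\Gamma_\perp=0$, and write $\mathbb E_n$ for the sample mean.

A class of functions bounded by $B$, with at most $J$ restrictions to any $n$ points, has uniform deviation at most $cB\sqrt{\log(2J/\delta)/n}$ with probability $1-\delta$ [Shalev-Shwartz and Ben-David, 2014, Chapter 26]. For the functions $\mathbb 1_E$ and $\mathbb 1_E\Gamma_\pi$, Sauer's lemma makes $J$ polynomial in $n$. Since $\beta=n^{-1/2}$, there is a known $\xi=O(\sqrt{\log n/n})$ such that, with probability at least $1-1/n$,
$$|\mathbb E_n\mathbb 1_E-P(E)|\le\xi,\qquad|\mathbb E_n[\mathbb 1_E\Gamma_\pi]-\mathbb E[\mathbb 1_E\ell_\pi]|\le\xi\qquad(E\in\mathcal E,\ \pi\in\Pi).\tag{8}$$

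Call $\pi\in\Pi$ *plausible* if $\mathbb E_n[\mathbb 1_E\Gamma_\pi]\ge-\xi$ for all $E\in\mathcal E$. Choose a shortest list $\pi_1,\dots,\pi_l$ of plausible policies that together act at every sample point where some plausible policy acts. By minimality, each member acts at a point where all the others defer. Hence $l\le s$. Let $\hat\pi$ follow the first member that acts, and defer if none does.

Assume (8), and let $\pi\in\Pi$ be safe. Then $\pi$ is plausible. It can differ from $\hat\pi$ in two ways.

**$\hat\pi$ defers.** For each $a$, the set $\{\pi=a,\ \pi_1=\dots=\pi_l=\perp\}$ lies in $\mathcal E$ and contains no sample point. These two sets contribute at most $2\xi$ to $V(\pi)-V(\hat\pi)$.

**$\hat\pi$ acts.** The remaining disagreement splits into at most $4s$ sets
$$E=\{\pi_1=\dots=\pi_{i-1}=\perp,\ \pi_i=a,\ \pi=j\}\in\mathcal E,\qquad j\ne a.$$
On $E$, we have $g_j-g_a\le-\ell_a$ if $j=\perp$. If $j=1-a$, Lemma 2(iii) gives $g_j-g_a\le-(K+1)\ell_a$. Plausibility of $\pi_i$ and (8) give $-\mathbb E[\mathbb 1_E\ell_a]\le2\xi$.

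Altogether, $\mathbb ES(\hat\pi)\le2\xi+8s(K+1)\xi+1/n$. This proves the upper bounds in Theorem 3(a). ∎

### B.4 Optimal Rates: Lower Bounds

If $s(\Pi)\ge1$, there is a $(1,1)$-star. If $s(\Pi)=\infty$, the pigeonhole principle gives a $(1,N)$-star for every $N$. Fix an $(m,N)$-star, and relabel the treatments so that $a=1$.

For $0<\tau\le W/8$ and $\sigma\in\{0,1\}^N$, define $P_\sigma$ as follows. The covariate is uniform on the star, $e_1=1/2$, and $Y$ is binary with
$$\mu_1=1-\frac1{2\Lambda},\qquad\mu_0(x_i)=\frac12+2\tau\sigma_i .$$
Since $\mu_0\le\Lambda/(\Lambda+1)\le\mu_1$, Lemma 1 and (4) give
$$\ell_1(x_i)=-\tau\sigma_i,\qquad u_1(x_i)=\frac{1-\Lambda^{-2}}4-\tau\sigma_i\ge\frac W4-\tau\sigma_i,\qquad\ell_0=\frac{\mu_0/\Lambda-\mu_1}2<0 .$$
The scores $\Gamma_1=(1-A)(\frac12-Y)$ and $\Gamma_0=(1-A)(Y/\Lambda-\mu_1)$ are unbiased, bounded by 1, and the same for all $\sigma$. The policy $\pi_I$ is safe whenever $\sigma$ vanishes on $I$.

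For a policy $p$, let $f_i=p_1(x_i)$. In the world where $g=\ell$,
$$V(\pi_{\rm exp})-V(p)\ge\frac\tau N\sum_i\sigma_if_i .\tag{9}$$
In the world where $g_1=u_1$ on $I$ and all other gains equal their lower bounds,
$$V(\pi_I)-V(p)\ge\frac1N\sum_{i\in I}(1-f_i)\Big(\frac W4-\tau\sigma_i\Big).\tag{10}$$

Let $R_i$ be the sample likelihood ratio of $\sigma_i=1$ to $\sigma_i=0$. An observation contributes a factor $1\pm4\tau$ if $(X,A)=(x_i,0)$, and a factor 1 otherwise. Therefore
$$\mathbb E[R_i\mid\sigma_i=0]=1,\qquad\mathbb E[R_i^2\mid\sigma_i=0]=\mathbb E[R_i\mid\sigma_i=1]=(1+8\tau^2/N)^n\le e^{8n\tau^2/N}.\tag{11}$$

**Lemma 4.** *There is a universal $c_0$ with the following property. Suppose $N\ge c_0m$ and $16n\tau^2\le N\log(N/m)$. For every learner there is a $\sigma$ under which, with probability at least $3/4$, one of the following holds:*

*(E1) The output loses at least $\tau/16$ to the expert in the world $g=\ell$.*

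*(E2) The output loses at least $Wm/(8N)$ to a safe $\pi_I$ in some world.*

*Proof.* Draw $\sigma$ uniformly, and put $\lambda=\sqrt{N/m}$. By (11), $\mathbb ER_i\le\lambda$. Two applications of Markov's inequality show that, except with probability $1/12$, at most $N/16$ indices have $R_i>192\lambda$. By Chebyshev's inequality, $\sum_i\sigma_i\ge N/4$ except with probability $4/N\le1/12$.

Suppose at most $N/8$ indices have $f_i\le1/2$. If $\sum_i\sigma_i\ge N/4$, then (9) gives (E1).

Otherwise, outside the first exceptional event, at least $N/16$ indices have both $f_i\le1/2$ and $R_i\le192\lambda$. Condition on the sample and the learner's randomness, which determine these indices. The likelihood factorizes, so the $\sigma_i$ are conditionally independent, and $\sigma_i=0$ with probability $1/(1+R_i)$.

The number of zeros among these indices thus has conditional mean at least $N/(16\cdot193\lambda)=m\lambda/3088$. This is at least $48m$ when $c_0$ is large. The variance is at most the mean, so there are at least $m$ zeros except with probability $1/12$. Taking $m$ of them as $I$ in (10) gives (E2).

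The total failure probability is at most $1/4$ on average over $\sigma$, and hence for some $\sigma$. ∎

*Proof of Theorem 3(b).* Put $z=W^2n/m$, $N=m\lceil4(z/\log z)^{1/3}\rceil$ and $\tau=Wm/N$. For large $z$ we have $N\ge c_0m$, $\tau\le W/8$ and $\log(N/m)\ge\frac14\log z$. Thus $(N/m)^3\log(N/m)\ge16z$, which is the remaining condition of Lemma 4.

Either event gives $S\ge\tau/16$. Finally, $\tau\ge cW(\log z/z)^{1/3}=c(Wm\log z/n)^{1/3}$. ∎

*Proof of the lower bounds in Theorem 3(a).* For $s(\Pi)=\infty$, apply (b) with $m=1$.

For the other case, consider any $(1,N)$-star. If $\mathbb Ef_i\ge1/2$ for all $i$ under $\sigma\equiv1$, then (9) gives expected loss at least $\tau/2$. Otherwise pick an $i$ that violates this, and let $\sigma'$ vanish only at $i$. By Cauchy–Schwarz and (11),
$$\tfrac14\le\big(\mathbb E_{\sigma'}[R_i(1-f_i)]\big)^2\le e^{8n\tau^2/N}\,\mathbb E_{\sigma'}[1-f_i].$$
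Together with (10), this gives
$$\mathcal R_n(\Pi)\ge\min\Big\{\frac\tau2,\ \frac W{16N}e^{-8n\tau^2/N}\Big\}.\tag{12}$$
Take $N=1$ and $\tau^2=\log n/(32n)$. The second term is $Wn^{-1/4}/16$, so for large $n$ the minimum is of order $(\log n/n)^{1/2}$. ∎

The proof of (12) fixes the world and the comparator before the sample is drawn. With $N=\lceil n^{1/3}\rceil$ and $\tau=W/(8N)$, it gives $cWn^{-1/3}$. So when $s(\Pi)=\infty$, the exponent $1/3$ is necessary even for that weaker comparison.

*Proof of Theorem 3(c).* Take $m=1$ and $\tau=32D/\sqrt n$. Fix $N\ge c_0$ with $N\log N\ge16(32D)^2$. Lemma 4 applies for large $n$. Since $\tau/16>D/\sqrt n$, event (E1) has probability at most $1/4$. So (E2) has probability at least $1/2$, and we take $c_D=1/(8N)$. ∎

*Proof of Theorem 3(d).* Take $m=1$, $\sigma\equiv1$, $N=\lceil\sqrt{W/H_0}\rceil\ge8$ and $\tau=W/N$. Each $\pi_{\{i\}}$ has harm $\tau/N\le H_0$. If every $f_i\ge1/2$, then (9) gives a loss of at least $W/(2N)$. Otherwise (10) gives a loss of at least $W/(16N)$. Both are at least $\sqrt{WH_0}/32$. ∎
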